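# A Short Correctness Proof for Learning Bayesian Networks through Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzales and Jouve (2006) showed that, for a DAG-isomorph distribution and sound independence tests, two polynomial-time algorithms recover first the moral graph of the optimal Bayes net and then a directed I-map with that moral graph. We give a short and complete proof of this result. It rests on one lemma: an undirected graph on any subset of the variables is an I-map as soon as each non-adjacent pair is independent given one of its separators. The lemma settles edge addition, edge deletion, node elimination and demoralization. No DAG is transformed along the way, and no marginal distribution has to be DAG-isomorph.

## 1 Introduction

The structure of a Bayes net (BN) can be learned in stages, starting from its undirected part. Gonzales and Jouve (2006), hereafter GJ, proposed such a method. Their algorithm LEARNMN finds a Markov net (MN) by adding and then deleting edges. Their algorithm MN2BN directs this MN by eliminating nodes one at a time. Each independence test may be conditioned on any set that separates the tested pair in the current graph, which helps to keep conditioning sets small.

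Their main result consists of two propositions. Under DAG-isomorphism and sound tests, LEARNMN returns the optimal MN, which is the moral graph of the optimal BN, and MN2BN turns it into a directed I-map with the same moral graph. Both run in polynomial time. For the first proposition, GJ sketch separate arguments for the addition and deletion phases. For the second, they sketch two inductions and a lemma that rebuilds a DAG so that a prescribed node becomes childless.

We prove both propositions, for every choice of edges, nodes and separators that the algorithms allow. The idea is to state the stopping condition of the addition phase as a characterization of I-maps, valid on every subset of the variables. Applied to a graph with one edge removed, this characterization shows that every deletion test is correct. One particular deletion test then describes what happens to the MN when a node is eliminated. Thus the later stages of the method reduce to the first.

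Section 2 fixes notation and states the two textbook facts that we use. Section 3 deals with LEARNMN and Section 4 with MN2BN. Section 5 compares the proof with earlier arguments and credits its ingredients.

## 2 Background

Let $P$ be a distribution over a set $\mathcal V$ of $n$ variables. A graph on $\mathbf W\subseteq\mathcal V$ is an *I-map* if each of its separations (d-separations, for a DAG) is a conditional independence of $P$. A *separator* of two non-adjacent nodes of an undirected graph is a set of other nodes of that graph which meets every chain between them. We write $\mathcal G\subseteq\mathcal G'$ for inclusion of edge sets, and $\mathcal G-XY$ for $\mathcal G$ with the edge $XY$ removed if it is present. An undirected I-map is *optimal* if its edge set is minimal under inclusion. A node is *simplicial* if its neighbors are pairwise adjacent, that is, if it lies in a single maximal clique. The *moral graph* of a DAG joins two nodes when they are adjacent or have a common child.

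We make the assumptions of GJ throughout. First, $P$ is *DAG-isomorph*: its conditional independences are exactly the d-separations of some DAG $\mathcal B^*$. In particular, two sets are independent given $\mathbf S$ as soon as each node of one is independent of each node of the other given $\mathbf S$. We denote the moral graph of $\mathcal B^*$ by $\mathcal G^*$. Second, the tests are *sound*: they report independence exactly when it holds. Each test counts as one step.

A *walk* is a sequence of nodes in which consecutive nodes are adjacent in $\mathcal B^*$. Nodes and arcs may repeat. An interior occurrence of a node is a *collider* if both of its arcs on the walk point to it, and a *non-collider* otherwise. A walk is *$\mathbf S$-open* if all its colliders are in $\mathbf S$ and all its non-colliders are outside $\mathbf S$. Nothing is required of its ends, so every segment of an $\mathbf S$-open walk is $\mathbf S$-open.

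**Fact 1** (Studený, 1998, Section 5.1; Koster, 2002). *Distinct nodes $X,Y\notin\mathbf S$ are d-separated by $\mathbf S$ if and only if no $\mathbf S$-open walk joins them.*

**Fact 2** (Verma and Pearl, 1990). *A DAG is an I-map if, in some topological order, each node is independent of its other predecessors given its parents.*

For $\mathbf W\subseteq\mathcal V$, let $\mathcal G_{\mathbf W}$ be the undirected graph on $\mathbf W$ defined by

$$XY\in\mathcal G_{\mathbf W}\iff X\not\perp\!\!\!\perp Y\mid \mathbf W\setminus\{X,Y\}.$$

By Fact 1, *distinct nodes $X,Y\in\mathbf W$ are adjacent in $\mathcal G_{\mathbf W}$ exactly when a $\mathbf W$-open walk joins them.* Indeed, any walk from $X$ to $Y$ has a segment from $X$ to $Y$ with neither node in its interior, and such a segment is $\mathbf W$-open exactly when it is $(\mathbf W\setminus\{X,Y\})$-open.

Two colliders cannot be consecutive, so a $\mathcal V$-open walk between distinct nodes is a single arc or has the form $X\to Z\leftarrow Y$. Hence $\mathcal G_{\mathcal V}=\mathcal G^*$.

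## 3 Markov network search

The first algorithm of GJ is restated below. For each pair $X,Y$ under consideration, $\mathbf S_{XY}$ is one arbitrarily chosen separator of $X$ and $Y$ in $\mathcal G-XY$, where $\mathcal G$ is the current graph.

> **Algorithm** LEARNMN
>
> 1. Let $\mathcal G$ be the graph on $\mathcal V$ with no edges.
> 2. While some non-adjacent pair has $X\not\perp\!\!\!\perp Y\mid\mathbf S_{XY}$, add $XY$ and update the separators.
> 3. While some adjacent pair has $X\perp\!\!\!\perp Y\mid\mathbf S_{XY}$, delete $XY$ and update the separators.
> 4. Return $\mathcal G$.

**Lemma 1.** *For an undirected graph $\mathcal G$ on $\mathbf W\subseteq\mathcal V$, the following are equivalent:*

*(a) $\mathcal G\supseteq\mathcal G_{\mathbf W}$;*

*(b) $\mathcal G$ is an I-map;*

*(c) each non-adjacent pair of $\mathcal G$ is independent given at least one of its separators.*

*Proof.* (a) ⇒ (b). Let $X,Y\in\mathbf W$ be dependent given $\mathbf S\subseteq\mathbf W\setminus\{X,Y\}$. Take an $\mathbf S$-open walk from $X$ to $Y$ and cut it at every non-collider that lies in $\mathbf W$. Each piece is $\mathbf W$-open, so its ends are equal or adjacent in $\mathcal G_{\mathbf W}\subseteq\mathcal G$. None of these ends is in $\mathbf S$. Hence $\mathbf S$ does not separate $X$ from $Y$ in $\mathcal G$.

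(b) ⇒ (c). A non-adjacent pair is separated by the set of all other nodes.

(c) ⇒ (a). If (a) fails, some $\mathbf W$-open walk joins two distinct nodes of $\mathbf W$ that are non-adjacent in $\mathcal G$. Take a shortest such walk, over all such pairs, and call its ends $X$ and $Y$. By minimality, each of its colliders is distinct from $X$ and $Y$ and adjacent to both in $\mathcal G$. So every separator $\mathbf S$ of $X$ and $Y$ contains all the colliders. It contains no non-collider, because $\mathbf S\subseteq\mathbf W$. The walk is therefore $\mathbf S$-open for every separator $\mathbf S$, and (c) fails. □

In particular, $\mathcal G^*=\mathcal G_{\mathcal V}$ is the unique optimal MN.

**Corollary 1.** *Let $\mathcal G\supseteq\mathcal G_{\mathbf W}$ be a graph on $\mathbf W$, and let $\mathbf S$ separate $X$ and $Y$ in $\mathcal G-XY$. Then $X\perp\!\!\!\perp Y\mid\mathbf S$ if and only if $XY\notin\mathcal G_{\mathbf W}$.*

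*Proof.* If $XY\notin\mathcal G_{\mathbf W}$, then $\mathcal G-XY$ satisfies (a), and (b) gives the independence. Conversely, if the independence holds, then $\mathcal G-XY$ satisfies (c): use $\mathbf S$ for the pair $X,Y$, and for the other pairs keep the separators that (c) provides in $\mathcal G$. By (a), $XY\notin\mathcal G_{\mathbf W}$. □

**Proposition 1.** LEARNMN *returns the optimal MN $\mathcal G^*$, using $O(n^4)$ tests and separator computations.*

*Proof.* Each loop changes the graph at most $\binom n2$ times, and each pass examines at most $\binom n2$ pairs. When line 2 ends, (c) holds, so $\mathcal G$ is an I-map containing $\mathcal G^*$. By Corollary 1, line 3 then deletes exactly the edges outside $\mathcal G^*$. □

The running time is thus polynomial for any polynomial rule for choosing separators. Examples are the join tree method of GJ, or simply taking the neighbors of $X$ in $\mathcal G-XY$.

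## 4 From the Markov net to a directed I-map

Here is the second algorithm of GJ. Line 5 is their subroutine DEMORALIZE.

> **Algorithm** MN2BN
>
> 1. Let $\mathcal G=\mathcal G^*$, and let $\mathcal B_0$ be the graph on $\mathcal V$ with no arcs.
> 2. While $\mathcal G$ has more than one node, do lines 3–5.
> 3. Choose a simplicial node $X$ of $\mathcal G$, and let $\mathbf N$ be its set of neighbors.
> 4. Make $\mathbf N$ the parent set of $X$ in $\mathcal B_0$, and delete $X$ from $\mathcal G$.
> 5. For each edge $YZ$ within $\mathbf N$ in turn, choose a separator $\mathbf S$ of $Y$ and $Z$ in $\mathcal G-YZ$, and delete $YZ$ if $Y\perp\!\!\!\perp Z\mid\mathbf S$.
> 6. Return $\mathcal B_0$.

A small run suggests the right invariant. Let $\mathcal B^*$ consist of $A\to F\to C\to D$ and $A\to D$, so that moralization adds the edge $AC$. The algorithm may eliminate $F$ and then $D$. Both times it keeps $AC$, because the walk $A\to F\to C$ is open. The remaining edge $AC$ is not the moral graph of any subgraph of $\mathcal B^*$ on $\{A,C\}$, so the invariant in GJ's sketch cannot be taken literally. That edge is, however, the graph $\mathcal G_{\{A,C\}}$.

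**Proposition 2.** MN2BN *always finds a node on line 3. It returns a DAG $\mathcal B_0$ that is an I-map of $P$, hence of $\mathcal B^*$, and whose moral graph is $\mathcal G^*$. It runs in polynomial time, using $O(n^3)$ tests and separator computations.*

*Proof.* We show that $\mathcal G=\mathcal G_{\mathbf W}$ whenever line 2 is reached, where $\mathbf W$ is the set of remaining nodes. This holds initially. Assume it holds at the start of some iteration.

*A simplicial node exists.* Let $L$ be the last node of $\mathbf W$ in a topological order of $\mathcal B^*$. A $\mathbf W$-open walk from $L$ to another node of $\mathbf W$ starts with an arc pointing to $L$. Otherwise, its maximal initial directed segment would end at a collider or at the far end of the walk, and so at a node of $\mathbf W$ later than $L$. The walks from $L$ to two of its neighbors thus combine into a $\mathbf W$-open walk with a collider at $L$. Hence these neighbors are adjacent.

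*The invariant is preserved.* Let $X$ be any simplicial node chosen on line 3, and put $\mathbf W'=\mathbf W\setminus\{X\}$. Suppose that distinct $Y,Z\in\mathbf W'$ are not both in $\mathbf N$. Then $\mathbf W'\setminus\{Y,Z\}$ separates them in $\mathcal G_{\mathbf W}-YZ$, since only the chain $Y,X,Z$ could avoid it. By Corollary 1 and the definition of $\mathcal G_{\mathbf W'}$,

$$YZ\in\mathcal G_{\mathbf W}\iff Y\not\perp\!\!\!\perp Z\mid\mathbf W'\setminus\{Y,Z\}\iff YZ\in\mathcal G_{\mathbf W'}.$$

After line 4, the graph $\mathcal G$ is therefore complete on $\mathbf N$ and agrees with $\mathcal G_{\mathbf W'}$ on all other pairs. By Corollary 1 again, line 5 deletes exactly its edges outside $\mathcal G_{\mathbf W'}$. This proves the invariant.

*The output is as claimed.* The reverse of the elimination order, starting with the surviving node, is a topological order of $\mathcal B_0$. The predecessors of $X$ in this order form $\mathbf W'$. Its parent set $\mathbf N$ separates it from $\mathbf W'\setminus\mathbf N$ in the I-map $\mathcal G_{\mathbf W}$. By Fact 2, $\mathcal B_0$ is an I-map.

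The edges of the moral graph of $\mathcal B_0$ are the pairs contained in some family $\{X\}\cup\mathbf N$. Each family is complete in $\mathcal G^*$, since $X$ was simplicial and no edge is ever added. Conversely, each edge of $\mathcal G^*$ is eventually deleted on line 4 or 5, and it then lies within the current family. So the moral graph is $\mathcal G^*$.

Finally, there are $n-1$ iterations. Each finds a simplicial node in $O(n^3)$ steps and tests at most $\binom n2$ edges. □

GJ finish by passing $\mathcal B_0$ to the second phase of GES, whose large-sample optimality they quote from Chickering (2002). That step requires only that $\mathcal B_0$ be an I-map, so it applies unchanged.

## 5 Related works and discussion

The algorithms and both propositions are due to GJ, whose sketches are the only earlier proofs of them that we know. For $\mathbf W=\mathcal V$, the implication (c) ⇒ (b) of Lemma 1 is the content of their Lemma 1. They treat skeleton edges first and moralization edges next. Choosing a shortest walk merges these two cases and works for every $\mathbf W$.

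This generality is what shortens the rest. The deletion phase and DEMORALIZE need no d-separation argument of their own. The effect of eliminating a node becomes one displayed line. The uniqueness of the optimal MN and its identification with the moral graph, which GJ import, are by-products. Above all, the lemma that rebuilds the DAG disappears, and one loop invariant replaces the two inductions.

Several ingredients are classical. The equivalence of (a) and (b) is an instance of the theorem of Pearl and Paz on minimal undirected I-maps (Pearl, 1988), and cutting walks into pieces is a familiar way to prove such statements (see Zhao, 2024). Equivalences between pairwise and global Markov properties are known for much wider classes of graphs (Sadeghi and Lauritzen, 2014). They prescribe the conditioning set of each pair, whereas (c) allows any separator.

The closest later work is that of Squires et al. (2020), who study the graphs $\mathcal G_{\mathbf W}$ under the name of moral subgraphs and use them to search for node orderings. Our argument that $L$ is simplicial is the argument of their Proposition 3, with walks in place of paths. Their Proposition 1 finds the edges created by marginalization through a separate analysis of paths. Here Corollary 1 controls created and lost edges at once.

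Akbari et al. (2021) also update Markov boundaries locally after each elimination. They work with the ancestral graphs of Richardson and Spirtes (2002) and eliminate only nodes that they call removable. A simplicial node need not be removable, as $F$ shows in our example. Lastly, the identification of the moral graph of $\mathcal B_0$ is the construction behind the elimination characterization of moral graphs in Li et al. (2019). None of the results mentioned in this section is assumed in our proofs, which use only Facts 1 and 2.
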